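# A Short Proof of the OC-ADMM Regret Bound for Real-Time Producer–Consumer Markets, and a Counterexample with Prosumers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time peer-to-peer (P2P) electricity market can be run with one iteration of consensus ADMM per time step, followed by a projection that balances the trades. Guo, Pinson, Chen, Yang and Yang stated an $\mathcal O(\sqrt T)$ non-stationary regret bound for this mechanism, known as OC-ADMM. We give a short proof whose potential function is the penalty that the agents already minimize. It assumes convex Lipschitz costs and optimal trades of bounded path variation, and it takes the range constant of the bound to cover individual trades, as the original argument does. The original assumption on price variation is not needed, and the corresponding term leaves the bound. The proof covers the unmodified mechanism when every link joins a producer to a consumer, and every market once absolute values are inserted in the projection rule. Some such qualification is necessary. We exhibit an eight-agent market with two prosumers that meets all the original assumptions and has regret at least $8T$ when the projection tolerance is below $2/\sqrt T$.

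**Index Terms**—Peer-to-peer electricity market, online consensus ADMM, non-stationary regret, potential function, proportional scaling.

## NOMENCLATURE

### Functions

$C_{n,t},\ C_t$: Cost of agent $n$ and total cost.
$\tilde R$: Non-stationary regret.
$V_t,\ \Psi$: Potentials for the negotiation and the projection.

### Numbers and Indexes

$n,m,t$: Agents and time step.
$N,M,T$: Numbers of agents, ordered pairs of neighbors, and time steps.

### Parameters

$\rho,\eta,\epsilon$: Penalty factors and projection tolerance.
$G,D_1,D_2,P,L,\Lambda$: Constants of the regret bound.

### Sets and Vectors

$\omega_n$: Neighbors of agent $n$.
$K_t$: Trade arrays allowed by the agents' own constraints.

### Variables

$\mathbf E_t,\ \hat{\mathbf E}_t,\ \mathbf E_t^*$: Proposed, projected and optimal trades.
$\mathbf F_t,\ \mathbf S_t,\ \boldsymbol\lambda_t$: Consensus trades, imbalances and prices.

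## I. INTRODUCTION

In a P2P electricity market, quantities and prices are negotiated link by link [2], [3]. A real-time market leaves too little time to run this negotiation to convergence. Guo *et al.* [1] therefore allow one round of the alternating direction method of multipliers (ADMM) per time step, and remove the remaining mismatch by a projection. Their main theorem bounds the cumulative loss against the optimum of each time step by a multiple of $\sqrt T$.

Earlier analyses of ADMM address stationary regret [4], [5], tracking of time-varying problems [6], and short proofs of ergodic rates for a fixed problem [7]. None of these treats the projection used in [1], and the only proof of its theorem that we know is the original one. That proof follows Wang and Banerjee [4]. It extracts a subgradient from the update, expands the resulting inner products, and telescopes prices, consensus variables and trades separately. However, it also relies on a link-by-link estimate for the projection that does not hold in general.

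We replace these computations by one observation: after completing a square, the penalty in the agents' update is itself a potential function. A second, four-line argument controls the projection through the agents' net injections, which are all that the costs depend on.

Several ingredients are classical. The shifted point $\mathbf F_t+\boldsymbol\lambda_t/\rho$ is the Douglas–Rachford variable of ADMM [8]. The inequality for a strongly convex minimizer is the three-point inequality [9], and the treatment of a moving comparator is due to Zinkevich [10]. Our one-step inequality is of the type found in [4], and only its derivation is different. The projection argument is in the spirit of the $L_1$ analysis of iterative proportional fitting [11].

The contributions are the following.

- We prove the bound of [1], without its price-variation assumption, for markets in which every link joins a producer to a consumer. As in the original argument, the range constant $L$ must cover individual trades.
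- The same proof applies to arbitrary markets after a small change in the projection rule. It also applies to the original rule whenever the estimate asserted in [1] holds.
- We show that, with prosumers, the original rule and a small tolerance, the theorem as printed is false.

Sections II and III recall the market and the mechanism. Section IV states the regret bound, Section V gives the counterexample, and Section VI concludes. The proofs are in the appendices.

## II. REAL-TIME PEER-TO-PEER MARKET MODEL

### A. Bilateral Trades

There are $N$ agents, with a symmetric neighbor relation. An array $\mathbf X=(X_{nm})$ has one entry for each of the $M\le N(N-1)$ ordered pairs of neighbors, and $X_n=\sum_{m\in\omega_n}X_{nm}$ is the net injection of agent $n$. Positive entries are sales. At time $t$, every agent must respect

$$\underline E_{n,t}\le X_n\le \bar E_{n,t}, \tag{1}$$

and its individual trades must satisfy

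$$\begin{cases}X_{nm}\ge 0 & \text{for a producer } (\underline E_{n,t}\ge0),\\ X_{nm}\le 0 & \text{for a consumer } (\bar E_{n,t}\le0),\\ \underline E_{n,t}\le X_{nm}\le\bar E_{n,t} & \text{for a prosumer } (\underline E_{n,t}<0<\bar E_{n,t}).\end{cases} \tag{2}$$

These constraints define a compact convex set $K_t$.

The symmetric part of an array is $X^s_{nm}=(X_{nm}+X_{mn})/2$, and $\mathbf X$ is *balanced* if $\mathbf X^s=0$. Balanced arrays are orthogonal to symmetric ones. Taking the symmetric part increases neither the Euclidean norm $\|\cdot\|$ nor the entrywise norm $\|\cdot\|_1$.

We call the market *two-sided* if every link joins a producer to a consumer. A link between two producers, or between two consumers, carries no energy in any balanced array of $K_t$.

### B. Welfare Benchmark

The total cost is $C_t(\mathbf X)=\sum_n C_{n,t}(X_n)$. We suppose that $K_t$ contains a balanced array, and let $\mathbf E_t^*$ minimize $C_t$ among such arrays.

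## III. THE OC-ADMM MECHANISM

### A. Energy and Price Updates

Write $\mathbf S_t=\mathbf E_t^s$ and $\mathbf F_t=\mathbf E_t-\mathbf S_t$, so that $F_{nm,t}=(E_{nm,t}-E_{mn,t})/2$. This is the sign convention used in the projection and the proof of [1]. We give the initial values the index $0$. For $t=1,\dots,T$, the updates are

$$\mathbf E_t=\operatorname*{argmin}_{\mathbf X\in K_t}\Big\{C_t(\mathbf X)+\langle\boldsymbol\lambda_{t-1},\mathbf F_{t-1}-\mathbf X\rangle+\frac\rho2\|\mathbf X-\mathbf F_{t-1}\|^2+\frac\eta2\|\mathbf X-\mathbf E_{t-1}\|^2\Big\}, \tag{3}$$

$$\boldsymbol\lambda_t=\boldsymbol\lambda_{t-1}-\rho\,\mathbf S_t. \tag{4}$$

Problem (3) separates over the agents. As in the analysis of [1], it is solved exactly.

### B. Projection of the Trades

Starting from $\mathbf Y=\mathbf E_t$, the following round is repeated while some mismatch $|Y_{nm}+Y_{mn}|$ exceeds $\epsilon$.

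1) *Averaging:* Replace $\mathbf Y$ by $\mathbf Y-\mathbf Y^s$.

2) *Rescaling:* Let $\delta_n$ be the change that takes $Y_n$ to the nearest point of $[\underline E_{n,t},\bar E_{n,t}]$. Each agent with $\delta_n\ne0$ sets

$$Y_{nm}\leftarrow Y_{nm}+\delta_n\,\frac{Y_{nm}}{Y_n}. \tag{5a}$$

The output is $\hat{\mathbf E}_t$. It satisfies (1), and it is not fed back into (3) or (4).

Rule (5a) is that of [1]. We also consider the variant

$$Y_{nm}\leftarrow Y_{nm}+\delta_n\,\frac{|Y_{nm}|}{\sum_{k\in\omega_n}|Y_{nk}|}, \tag{5b}$$

with equal shares if the denominator vanishes.

*In a two-sided market the two rules coincide.* Both steps keep producers' trades nonnegative and consumers' trades nonpositive, so the fractions in (5a) and (5b) agree. No division by zero occurs, because averaging leaves each agent at least half of its net injection. Hence $Y_n=0$ is possible only if $0$ satisfies (1), and then $\delta_n=0$.

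## IV. MARKET ANALYSIS

### A. Non-Stationary Regret Bound

The loss of the mechanism is measured by

$$\tilde R(T)=\sum_{t=1}^T\big[C_t(\hat{\mathbf E}_t)-C_t(\mathbf E_t^*)\big]. \tag{6}$$

We use parts (a)–(d) of [1, Assumption 1].

**Assumption 1.**

(a) Each $C_{n,t}$ is convex and $G$-Lipschitz on $[\underline E_{n,t},\bar E_{n,t}]$.

(b) $\mathbf E_0=\boldsymbol\lambda_0=0$.

(c) $(E^*_{nm,t})^2\le\min\{D_1,D_2\}$ for all $n,m,t$.

(d) $\sum_{t=1}^{T-1}|E^*_{nm,t+1}-E^*_{nm,t}|\le P$ for all $n,m$.

The two constants in (c) bound the same quantity, because an optimal array equals its consensus array. Part (e) of the original assumption, $|\lambda_{nm,t}-\lambda_{nm,t-1}|\le\Lambda$, is not required.

The bound also contains $L=2\max_n(\bar E_n-\underline E_n)$. The model of [1] defines only time-dependent limits, while its inequalities (37)–(38) use $L/2$ as the range of an individual trade. Accordingly, $[\underline E_n,\bar E_n]$ denotes a fixed interval containing every value that (1)–(2) allow for a trade of agent $n$. The smallest interval containing $0$ and all the intervals in (1) will do. For an agent whose limits always exclude $0$, this can be wider than the range of its net injection, and we do not claim the bound with that narrower range.

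Finally, the proof in [1, eq. (35)] asserts that the projection satisfies

$$|\hat E_{nm,t}-E_{nm,t}|\le|S_{nm,t}|\quad\text{for all } n,m,t. \tag{7}$$

**Theorem 1.** *Let Assumption 1 hold, let $L$ be as above, and set $\rho=\eta=\sqrt T$. Suppose that one of the following holds:*

*(i) the market is two-sided and the original rule (5a) is used;*

*(ii) the market is arbitrary and rule (5b) is used;*

*(iii) the market is arbitrary, rule (5a) is used, and its output satisfies (7).*

*Then, whatever number of projection rounds is performed at each time step,*

$$\tilde R(T)\le N(N-1)\left(\frac{D_1+D_2+G^2}{2}+LP\right)\sqrt T. \tag{8}$$

*Proof.* See Appendix A. $\square$

Adding $\Lambda^2$ to the numerator in (8) gives the bound of [1, Theorem 1].

### B. Relation to the Original Proof

Case (iii) is what the original argument addresses, but (7) is very restrictive. If $\hat{\mathbf E}_t$ is balanced, orthogonality gives

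$$\|\hat{\mathbf E}_t-\mathbf E_t\|^2=\|\hat{\mathbf E}_t-\mathbf F_t\|^2+\|\mathbf S_t\|^2 .$$

So (7) forces $\hat{\mathbf E}_t=\mathbf F_t$, which is impossible whenever $\mathbf F_t$ violates (1). Cases (i) and (ii) do not rely on (7).

The proof also has fewer parts. One potential replaces the three telescoping sums of [1], and one drift estimate replaces two. No optimality equation is written, so active constraints in (1)–(2) need no separate treatment. The potential releases a term $\frac\rho2\|\mathbf S_t\|^2$ that pays for the projection, which is why $\Lambda$ disappears.

## V. CASE STUDY WITH PROSUMERS

Under (5a), a prosumer that sells too much scales down its purchases along with its sales. Two neighboring prosumers can amplify a small mismatch in this way.

Let $\rho=\eta\ge30$ be an integer and $T=\rho^2$. Put $r_0=\pi_0=d_0=0$. For $t\ge1$, let $\pi_t=10$ if $t$ is odd and $\pi_t=11$ if $t$ is even, and define

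$$r_t=\min\Big\{\frac{t-1}{\rho},1\Big\},\qquad d_t=\pi_t-\pi_{t-1},$$

$$g_t=\pi_{t-1}+2\rho(r_t-r_{t-1})+4d_t-3d_{t-1}.$$

Thus $g_1=40$ and $g_2=-14$. Afterwards $g_t\in\{4,6\}$ for odd $t$ and $g_t\in\{17,19\}$ for even $t$.

The market consists of the following agents.

- A prosumer $p$ has zero cost. Its limits are $[-2,1]$ at $t=1$ and $[-2,r_t]$ afterwards.
- Three consumers are linked only to $p$. Each has limits $[-2,0]$ and cost $x\mapsto g_tx$.
- A prosumer $q$ and three producers form the mirror image of these four agents under $x\mapsto-x$. The prosumers $p$ and $q$ are linked.

Some marginal costs are negative, which the assumptions of [1, Theorem 1] permit.

**Proposition 1.** *This market satisfies Assumption 1 and the price-variation assumption of [1], with $G=40$, $\Lambda=10$, $D_1=D_2=P=4$ and $L=6$. If rule (5a) is used with $0<\epsilon<2/\rho$, then the projection terminates at every time step and $\tilde R(T)\ge8T$.*

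*Proof.* See Appendix B. $\square$

For these constants the bound of [1] equals $49168\sqrt T$. It fails, for example, at $T=10^8$ and $\epsilon=10^{-4}$. With rule (5b), the same market obeys (8).

## VI. CONCLUSION

The regret bound for OC-ADMM follows from one completed square and one $\ell_1$ estimate for the projection. With $L$ covering individual trades, it holds for the original mechanism in two-sided markets and for the modified projection in all markets, without a bound on price variation. It does not hold for the original projection in all markets with prosumers.

Our analysis concerns cost only. It does not show that the projection terminates in general, or that its output satisfies (2) outside two-sided markets.

## APPENDIX A
### PROOF OF THEOREM 1

*1) Projection.* We first show that

$$\sum_n|\hat E_{n,t}-E_{n,t}|\le\|\mathbf S_t\|_1. \tag{9}$$

In case (iii), this follows by summing (7). In cases (i) and (ii), the rounds follow rule (5b). Consider

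$$\Psi(\mathbf Y)=\sum_n|Y_n-E_{n,t}|+\|\mathbf Y^s\|_1 .$$

Averaging raises the first term by at most $\|\mathbf Y^s\|_1$ and makes the second term zero. Rescaling lowers the first term by exactly $\sum_n|\delta_n|$, because $E_{n,t}$ lies in the interval to which $Y_n$ is moved. It changes $\mathbf Y$ by $\sum_n|\delta_n|$ in the norm $\|\cdot\|_1$, so it raises the second term by at most that amount. Hence $\Psi(\hat{\mathbf E}_t)\le\Psi(\mathbf E_t)=\|\mathbf S_t\|_1$, which gives (9).

By the Lipschitz bound and the inequality $G|s|\le\frac\rho2s^2+\frac{G^2}{2\rho}$,

$$C_t(\hat{\mathbf E}_t)\le C_t(\mathbf E_t)+\frac\rho2\|\mathbf S_t\|^2+\frac{MG^2}{2\rho}. \tag{10}$$

*2) Negotiation.* Define

$$V_t(\mathbf X)=\frac\rho2\|\mathbf X-\mathbf F_t-\boldsymbol\lambda_t/\rho\|^2+\frac\rho2\|\mathbf X-\mathbf E_t\|^2\ \ge 0 .$$

Since $\eta=\rho$, the objective in (3) is $C_t+V_{t-1}$ up to a constant. The prices are symmetric by (4). For balanced $\mathbf X$, the array $\mathbf X-\mathbf F_t$ is therefore orthogonal to both $\boldsymbol\lambda_t$ and $\mathbf S_t$, and so

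$$V_t(\mathbf X)=\rho\|\mathbf X-\mathbf E_t\|^2+\frac{\|\boldsymbol\lambda_t\|^2}{2\rho}-\frac\rho2\|\mathbf S_t\|^2 . \tag{11}$$

By (4) again, the symmetric part of $\mathbf E_t-\mathbf F_{t-1}-\boldsymbol\lambda_{t-1}/\rho$ is $-\boldsymbol\lambda_t/\rho$. Hence $V_{t-1}(\mathbf E_t)\ge\|\boldsymbol\lambda_t\|^2/(2\rho)$.

The function $C_t+V_{t-1}$ is $2\rho$-strongly convex and is minimized over $K_t$ at $\mathbf E_t$.¹ Consequently,

$$\begin{aligned}C_t(\mathbf E_t^*)+V_{t-1}(\mathbf E_t^*)&\ge C_t(\mathbf E_t)+V_{t-1}(\mathbf E_t)+\rho\|\mathbf E_t^*-\mathbf E_t\|^2\\&\ge C_t(\mathbf E_t)+\frac\rho2\|\mathbf S_t\|^2+V_t(\mathbf E_t^*),\end{aligned} \tag{12}$$

where the second line uses the lower bound on $V_{t-1}(\mathbf E_t)$ and (11).

*3) Summation.* Combining (10) and (12), summing over $t$, and dropping $-V_T(\mathbf E_T^*)\le0$ gives

$$\tilde R(T)\le V_0(\mathbf E_1^*)+\sum_{t=1}^{T-1}\big[V_t(\mathbf E_{t+1}^*)-V_t(\mathbf E_t^*)\big]+\frac{TMG^2}{2\rho}.$$

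The first term is $\rho\|\mathbf E_1^*\|^2\le\rho M(D_1+D_2)/2$. By (11) and the definition of $L$, each bracket equals

$$\rho\,\langle\mathbf E_{t+1}^*-\mathbf E_t^*,\ \mathbf E_{t+1}^*+\mathbf E_t^*-2\mathbf E_t\rangle\le\rho L\,\|\mathbf E_{t+1}^*-\mathbf E_t^*\|_1 .$$

The brackets thus sum to at most $\rho LMP$. Substituting $\rho=\sqrt T$ and $M\le N(N-1)$ gives (8). $\square$

¹ If a $2\rho$-strongly convex function $h$ is minimized over a convex set at $a$, then $h(b)\ge h(a)+\rho\|b-a\|^2$ for all $b$ in the set. Indeed, $h(a)\le h(a+s(b-a))\le(1-s)h(a)+sh(b)-\rho s(1-s)\|b-a\|^2$ for $0<s<1$. Subtract $h(a)$, divide by $s$, and let $s\to0$.

## APPENDIX B
### PROOF OF PROPOSITION 1

All quantities on the side of $q$ are the negatives of those on the side of $p$. In particular, the link $pq$ is always balanced and has price zero. Let $u$ be any of the three consumers.

*1) Iterates.* We claim that

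$$E_{pu,t}=r_t,\qquad E_{pq,t}=-2r_t,\qquad E_{up,t}=-r_t-\frac{2d_t}{\rho},\qquad\lambda_{pu,t}=\pi_t. \tag{13}$$

This holds at $t=0$. Assume it at $t-1$. For an agent with constant marginal cost $g$, update (3) is the Euclidean projection onto its constraint set of the target with entries

$$\tfrac12(F_{nm,t-1}+E_{nm,t-1})+\frac{\lambda_{nm,t-1}-g}{2\rho}.$$

By the definition of $g_t$, the target of $u$ is $-r_t-2d_t/\rho$, which lies in $[-2,0]$.

The target of $p$ is $r_{t-1}+\mu$ on each consumer link and $-2r_{t-1}$ on $pq$, where $\mu=(\pi_{t-1}+d_{t-1})/(2\rho)$. At $t=1$ this target is zero, as claimed. For $t\ge2$, we have $\mu\ge9/(2\rho)$ and $\Delta:=r_t-r_{t-1}\in[0,1/\rho]$. The point claimed in (13) is feasible, and the target minus that point is

$$2\Delta\,(1,1,1,1)+(\mu-3\Delta)\,(1,1,1,0).$$

This is a nonnegative combination of outward normals of the active constraints $X_p\le r_t$ and $X_{pu}\le r_t$. The claimed point is therefore the projection. Finally, (4) gives $\lambda_{pu,t}=\pi_{t-1}+d_t=\pi_t$, which proves (13).

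*2) Optima and constants.* For a balanced array, the total cost is $-g_t$ times the total volume on the six outer links. Each of these volumes lies in $[0,\bar E_{p,t}]$. An optimal choice of $(E^*_{pu,t},E^*_{pq,t})$ is thus $(1,-2)$ at $t=1$, $(0,0)$ at $t=2$, and $(r_t,-2r_t)$ for $t\ge3$. The stated constants follow.

*3) Projection.* The initial mismatch on each outer link is $2|d_t|/\rho>\epsilon$, so at least one round is performed. The first averaging gives $p$ the net injection $r_t+3d_t/\rho$. For odd $t$, the averaged array lies in $K_t$. The projection then stops, and the regret term is nonnegative.

Let $t$ be even. After an averaging step, let $\sigma$ be the total sale of $p$ to its consumers, and let $r_t+e$ be its net injection. Initially $\sigma=3r_t+3/\rho$ and $e=3/\rho$. Rule (5a) multiplies the trades of $p$ and $q$ by $r_t/(r_t+e)$ and leaves the other agents unchanged. This creates a mismatch of $2e'/3$ on each outer link, and the next averaging produces

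$$e'=\frac{\sigma e}{2(r_t+e)},\qquad\sigma'=\sigma-e'>0. \tag{14}$$

Since $\sigma$ decreases and stays positive, the values $e'$ are summable, so the projection terminates.

In terms of the last value of $\sigma$, the cost is $-2g_t\sigma$. The regret term is positive at $t=2$. For even $t\ge4$, it equals $2g_t(3r_t-\sigma)\ge-114/\rho$. Hence the steps $t\le\rho$ contribute at least $-57$ in total.

Now let $t>\rho$ be even, so that $r_t=1$. If $\sigma\ge5/2$ and $e\ge3/\rho$, then (14) gives

$$e'\ge\frac54\cdot\frac{3/\rho}{1+3/\rho}\ge\frac3\rho ,$$

and the mismatch is at least $2/\rho>\epsilon$. By induction, the projection can stop only in a round with $\sigma<5/2$. The regret term is then at least $g_t\ge17$. There are $(T-\rho)/2$ such steps, so for $\rho\ge30$,

$$\tilde R(T)\ge\tfrac{17}{2}(T-\rho)-57\ge8T. \qquad\square$$
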